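# Multiple Shooting for Neural Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## — An Exponential Lower Bound for Gauss–Newton Training —

**Abstract.** Multiple shooting treats the hidden states of a neural network as optimization variables, in order to avoid the ill conditioning caused by depth. Evens et al. solve the resulting augmented Lagrangian subproblems by a Gauss–Newton method and prove that it terminates. We ask how its iteration count depends on the depth $N$. For tanh networks with Gaussian initial weights of gain $g$, the answer changes abruptly at $g=1$. For $g<1$, with high probability the first subproblem takes a number of iterations bounded independently of depth and width. For $g>1$, which includes the Kaiming variance, it takes at least $\rho^{(1/2-o(1))N}$ iterations, for an explicit $\rho>1$. The lower bound holds for arbitrary labels and for every stepsize rule that keeps the cost below its initial value, and it survives polynomially bounded damping of the weights. Damping the states instead gives a polynomial bound for the complete augmented Lagrangian method.

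## I. Introduction

A feedforward network is a dynamical system whose time variable is the layer index. Given inputs $X_0\in\mathbb R^{d_0\times m}$, labels $Y\in\mathbb R^{q\times m}$ and an entrywise activation $\phi$, its training is the optimal control problem

$$
\begin{aligned}
\operatorname*{minimize}_{z=(w,x)}\quad & f(z):=\tfrac1{2m}\|W_{N+1}X_N-Y\|^2+\tfrac\mu2\textstyle\sum_{j=1}^{N+1}\|W_j\|^2\\
\text{subject to}\quad & F_j(z):=X_j-\phi(W_jX_{j-1})=0,\qquad j\in[N],
\end{aligned}\tag{1}
$$

where $w$ collects the weights and $x$ the states $X_j\in\mathbb R^{d\times m}$. Evens, Latafat, Themelis, Suykens and Patrinos [4] solve (1) by an augmented Lagrangian method (ALM) whose subproblems are handled by Gauss–Newton (GN) iterations with a linesearch. They prove finite termination without an iteration bound. This leaves the following question.

**Main problem.** *Start the method from Gaussian weights and the states generated by a forward pass. How does the number of GN iterations grow with the depth $N$?*

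One would expect mild growth. States are retained as variables so that only adjacent layers interact [2, 4, 13], and the derivatives of the augmented Lagrangian contain no long products of Jacobians. However, these products reappear when the GN matrix is inverted. We show that they can make GN exponentially slower than gradient descent on the same subproblem.

The closest work is that of Gonzalez et al. [5] on evaluating a recurrence with fixed weights by GN. Under growth assumptions that are uniform over the states, they relate the conditioning to the largest Lyapunov exponent and prove upper bounds on the iteration count. They also observe numerically a threshold at the onset of chaos. The link between conditioning and uncontrolled growing modes is classical for boundary value problems [1]. Ill conditioning alone does not answer our question: in the evaluation problem, GN with unit steps terminates within $N$ iterations even for chaotic dynamics [6].

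Lower bounds on iteration counts are usually proved on constructed instances, as in the recent oracle bounds for methods of GN type [14]. Jarre [9] showed that piecewise linear descent paths need exponentially many segments on a variant of Nesterov's Chebyshev–Rosenbrock function, and we borrow his idea that descent confines the iterates to a thin curved tube. His bound concerns reducing the cost, and is compatible with finding an approximate stationary point quickly [3]. Ours concerns approximate stationarity itself, from a typical initialization. The threshold $g=1$ and the rate $\rho$ come from the mean-field theory of signal propagation [10, 12].

### A. Contributions

The results concern $\phi=\tanh$.

**1)** For $g>1$, we prove that GN stays exponentially close to its initial point for exponentially many iterations, while the gradient remains large. All the required properties of the random network are proved rather than assumed.

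**2)** For $g<1$, we bound the iteration count independently of depth and width. The threshold is therefore sharp.

**3)** We show that damping the states makes the total number of GN iterations in the ALM polynomial, from every feasible start.

### B. Organization

Section II describes the algorithm and the initialization. Section III states the bounds on either side of the threshold, and Section IV treats state damping. Section V concludes. All proofs are in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$ and $S_j=W_jX_{j-1}$. Weights, states, labels, $S_j$ and $F_j$ carry the Frobenius norm and are identified with vectors when convenient; $w_j$ and $x_j$ are the vectorized $W_j$ and $X_j$. Other linear maps carry the operator norm. The $k$-th largest singular value of $U$ is $s_k(U)$, and $s_{\min}(U)=\min_{\|y\|=1}\|Uy\|$. The symbols $\mathrm J$ and $\odot$ denote the Jacobian and the entrywise product. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

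## II. The Lagrangian subproblem

### A. The Gauss–Newton algorithm

For a multiplier $\lambda$ and a penalty $\beta>0$, the subproblem is to minimize

$$
\mathcal L(z):=f(z)+\langle\lambda,F(z)\rangle+\tfrac\beta2\|F(z)\|^2=\tfrac12\|R(z)\|^2-\tfrac1{2\beta}\|\lambda\|^2,
$$

where

$$
R:=\big(\sqrt\mu\,w,\ \sqrt\beta\,(F+\lambda/\beta),\ (S_{N+1}-Y)/\sqrt m\big).
$$

The Jacobian $J$ of $R$ has full column rank, because $\mathrm J_xF$ is block triangular with identity diagonal. For a weight damping $\sigma\ge0$ and a state damping $\kappa\ge0$, let

$$
\mathcal H:=J^\top J+\operatorname{blkdiag}(\sigma I,\kappa I),\qquad p_{\sigma,\kappa}(z):=-\mathcal H^{-1}\nabla\mathcal L(z).
$$

This direction satisfies $\langle p,\mathcal Hp\rangle=-\langle R,Jp\rangle$, and hence

$$
\|Jp\|^2\le\langle p,\mathcal Hp\rangle\le\|R\|^2.\tag{2}
$$

> **Algorithm 1** (GN with damping $\sigma,\kappa$)
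>
> **Require:** $z^0$, $\eta_1,\eta_2\in(0,1)$, tolerance $\varepsilon>0$. For $l=0,1,\dots$
>
> 1. Set $p^l=p_{\sigma,\kappa}(z^l)$.
> 2. Set $z^{l+1}=z^l+\tau_lp^l$, with the largest $\tau_l\in\{1,\eta_1,\eta_1^2,\dots\}$ for which $\mathcal L(z^{l+1})\le\mathcal L(z^l)-\frac{\eta_2}2\tau_l\langle p^l,\mathcal Hp^l\rangle$.
> 3. Stop if $\|\nabla\mathcal L(z^{l+1})\|_\infty\le\varepsilon$.

For $\sigma=\kappa=0$ this is [4, Alg. 2].

### B. Random initialization

**Assumption I.** The data $(X_0,Y)$ and the gain $g>0$ are fixed, and $X_0$ has no zero column. The width $d=d(N)$ is polynomially bounded, with $d/\log N\to\infty$. The initial weights are independent centered Gaussians, of variance $g^2/d_0$ in $W_1$ and $g^2/d$ in the other layers. The initial point $z^0$ is feasible, and $\lambda=0$.

This describes the first subproblem of the ALM. The Kaiming variance [8] corresponds to $g=\sqrt2$. With $\zeta\sim\mathcal N(0,1)$, define

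$$
V(a):=g^2\,\mathbb E\,\phi(\sqrt a\zeta)^2,\qquad \chi(a):=g^2\,\mathbb E\,\phi'(\sqrt a\zeta)^2 .
$$

The function $V$ is strictly increasing, and $V(a)/a$ decreases strictly from $g^2$ to $0$. For $g>1$ it thus has a unique positive fixed point $a_*$, which attracts all of $(0,\infty)$ monotonically. Set

$$
\rho:=\sqrt{\chi(a_*)}.
$$

The Gaussian Poincaré inequality $\operatorname{Var}h(\zeta)\le\mathbb E\,h'(\zeta)^2$ is strict for nonaffine $h$. It gives $a_*=V(a_*)<a_*\chi(a_*)$, so $\rho>1$.

## III. The iteration count at the edge of chaos

The lower bound does not depend on the linesearch. We call $(z^l)$ a *GN descent sequence* if, for some $\tau_l\in\mathbb R$ and $\sigma_l\ge0$,

$$
z^{l+1}=z^l+\tau_l\,p_{\sigma_l,0}(z^l)\quad\text{and}\quad\mathcal L(z^l)\le\mathcal L(z^0)\qquad\text{for all }l.
$$

This covers backtracking, exact and the usual nonmonotone linesearches, as well as stepsizes planned with full knowledge of the problem.

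**Theorem 1** (chaotic phase). *Let Assumption I hold with $g>1$, and fix $c,\delta>0$. There is $b>0$ such that the following holds w.h.p. For all $\mu,\beta\in[N^{-c},N^c]$, every GN descent sequence with $\sigma_l\le N^c$ satisfies*

$$
\|z^l-z^0\|\le e^{-bN}\quad\text{and}\quad\|\nabla\mathcal L(z^l)\|_\infty>\mu\qquad\text{for all }l\le\rho^{(1/2-\delta)N}.
$$

*In particular, Algorithm 1 with $\sigma=\kappa=0$ and $\varepsilon\le\mu$ needs more than $\rho^{(1/2-\delta)N}$ iterations.*

**Theorem 2** (ordered phase). *Let Assumption I hold with $g<1$, and fix $\mu,\beta,\varepsilon,\eta_1,\eta_2$. There is $l_*$, independent of $N$ and $d$, such that w.h.p. Algorithm 1 with $\sigma=\kappa=0$ stops within $l_*$ iterations.*

**Remark 3.** Theorem 1 is uniform in $\beta$, so the penalty may depend on $z^0$. It covers the choices $\mu=0.1$, $\beta=10^{-3}f(z^0)$ and inner tolerances at most $0.1$ made in [4]. The experiments there use two hidden softplus layers and lie outside our setting.

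The rest of this section gives the two ingredients of Theorem 1. Throughout, $\lambda=0$. Given a parameter $K\ge2$, we write $s\lesssim t$ if $s\le K^Ct$ for a numerical constant $C$.

### A. Long directions force stalling

We call the subproblem *$K$-regular* if $z^0$ is feasible and

- **(R1)** $Nmd$, $\|X_0\|$, $\|Y\|$, $\|z^0\|$, $\mu^{\pm1}$ and $\beta^{\pm1}$ are at most $K$;
- **(R2)** $|\phi''(s)|\ge1/K$ for every $s$ within $1/K$ of an entry of $S_j(z^0)$, $j\in[N]$.

**Lemma 4.** *Let the subproblem be $K$-regular, and let $0<r\le1\le D$. Suppose that $\|p_{\sigma,0}(z)\|\ge D$ whenever $\|z-z^0\|\le r$ and $\sigma\in[0,K]$. If a GN descent sequence with dampings in $[0,K]$ has $\|z^l-z^0\|>r$, then $l\gtrsim r^{3/2}\sqrt D$.*

The mechanism is as follows. Covering a distance $r$ uses a total stepsize of about $r/D$, and $f$ decreases at most in proportion to this total. Descent then permits constraint violations of order $\sqrt{r/D}$ only. But each step leaves a quadratic Taylor remainder in the constraints, and (R2) prevents these remainders from cancelling. After $l$ steps they add up to at least about $r^2/l$.

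### B. The direction is exponentially long

Let $A_j$ and $B_j$ be the Jacobians of the $j$-th layer with respect to $x_{j-1}$ and $w_j$. Thus $A_{N+1}=I_m\otimes W_{N+1}$, $\|A_j\|\le\|w_j\|$ and $\|B_j\|\le\|x_{j-1}\|$. The products $P_{n,j}:=A_n\cdots A_{j+1}$, with $P_{j,j}=I$, have one diagonal block $P^{(\ell)}_{n,j}$ for each sample $\ell\in[m]$. Define

$$
\Theta:=\sum_{j=1}^NP_{N,j}B_jB_j^\top P_{N,j}^\top,\qquad
\Sigma:=\sum_{j=1}^NP_{N,j}P_{N,j}^\top,\qquad
v:=\sum_{j=1}^NP_{N,j}B_jw_j .
$$

Then $\Theta/\mu+\Sigma/\beta$ is the matrix $M_N$ of the forward dynamic programming recursion in [4]. At a feasible point, the undamped direction changes $x_N$ by $-v+M_NA_{N+1}^\top\nu$ for some $\nu\in\mathbb R^{mq}$ (see Lemma A.1). The first term is the response of the last state to weight decay, and it is exponentially large. The second has only $q$ degrees of freedom per sample, which turn out to be too few to cancel it.

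**Lemma 5.** *Let Assumption I hold with $g>1$. Fix $b>0$ and an integer $k\ge1$, and set $K=e^{bN}$. W.h.p., $\|z^0\|\le K$, (R2) holds, and at $z^0$*

$$
\|P_{n,j}\|\le K\rho^{n-j},\qquad s_k\big(P^{(\ell)}_{N,1}\big)\ge\rho^N/K,\qquad\|v\|\ge\rho^N/K\tag{3}
$$

*for all $1\le j\le n\le N$ and $\ell\in[m]$.*

**Lemma 6.** *There is a numerical constant $C\ge1$ with the following property. Let Assumption I hold with $g>1$, fix $b>0$ and set $K=e^{bN}$. W.h.p.,*

$$
\|p_{\sigma,0}(z)\|\ge K^{-C}\rho^N
$$

*for all $\mu,\beta\in[1/K,K]$, $\sigma\in[0,K]$ and $\|z-z^0\|\le K^{-C}$.*

## IV. Polynomial complexity via state damping

Weight decay bounds the weight component of the GN direction, but (1) has no corresponding term for the states. Supplying one is the Levenberg–Marquardt modification used in Kalman smoothing [11] and in the evaluation of recurrences [6]. It adds the stage cost $\frac\kappa2\|x_j-x_j^l\|^2$ to the linearized problem, so forward dynamic programming still applies at the same order of cost. At each stage, $M_j$ is replaced by $(M_j^{-1}+\kappa I)^{-1}\preceq I/\kappa$.

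Recall the outer method [4, Alg. 1], with parameters $0<\gamma<1<\alpha,\xi$. Iteration $k$ computes $z^{k+1}$ from the subproblem for $(\lambda^k,\beta_k)$, starting at whichever of $z^k$ and $z^0$ has the lower cost. It sets $\lambda^{k+1}=\lambda^k+\beta_kF(z^{k+1})$, and returns an $\varepsilon$-KKT pair if $\|F(z^{k+1})\|_\infty\le\varepsilon$. The penalty is kept if $\|F(z^{k+1})\|_\infty\le\gamma\|F(z^k)\|_\infty$. Otherwise $\beta_{k+1}=\max\{\xi\beta_k,\beta_0(k+1)^\alpha\}$.

**Theorem 7.** *Run this method from any feasible $z^0$ and $\lambda^0=0$, using Algorithm 1 with $\sigma=0$ and $\kappa=\mu$. The total number of inner iterations is bounded by a polynomial in*

$$
N,\ d,\ m,\ \|X_0\|,\ \|Y\|,\ f(z^0),\ \mu^{\pm1},\ \beta_0^{\pm1},\ \varepsilon^{-1},
$$

*which depends only on $\alpha,\gamma,\xi,\eta_1,\eta_2$. The same holds for gradient descent, that is, with $\mathcal H$ replaced by $I$.*

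Under Assumption I, $f(z^0)$ is polynomially bounded w.h.p. Theorems 1 and 7 therefore separate undamped GN exponentially from both of these methods.

## V. Conclusions

Multiple shooting does make approximate stationarity attainable in a number of iterations polynomial in the depth. For randomly initialized tanh networks, the undamped GN method loses this advantage as soon as the gain exceeds one. No choice of descent stepsizes recovers it, whereas damping the states does.

The upper bounds concern stationarity and say nothing about the quality of the fit. We have not treated $g=1$ or unbounded activations, and we do not claim that the exponent $1/2$ is optimal.

## References

[1] U. Ascher, R. Mattheij, and R. Russell. *Numerical Solution of Boundary Value Problems for Ordinary Differential Equations*. SIAM, 1995.

[2] M. Carreira-Perpiñán and W. Wang. Distributed optimization of deeply nested systems. In *AISTATS*, 2014.

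[3] C. Cartis, N. Gould, and Ph. Toint. A note about the complexity of minimizing Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 28(3):451–457, 2013.

[4] B. Evens, P. Latafat, A. Themelis, J. Suykens, and P. Patrinos. Neural network training as an optimal control problem: An augmented Lagrangian approach. arXiv:2103.14343, 2021.

[5] X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[6] X. Gonzalez, A. Warrington, J. Smith, and S. Linderman. Towards scalable and stable parallelization of nonlinear RNNs. In *NeurIPS*, 2024.

[7] G. Grapiglia and Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. *IMA J. Numer. Anal.*, 2020.

[8] K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In *ICCV*, 2015.

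[9] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 28(3), 2013.

[10] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NIPS*, 2016.

[11] S. Särkkä and L. Svensson. Levenberg–Marquardt and line-search extended Kalman smoothers. In *ICASSP*, 2020.

[12] S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. In *ICLR*, 2017.

[13] J. Seely and J. Gould. Augmented Lagrangian predictive coding. arXiv:2605.31022, 2026.

[14] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

## Appendix

**Lemma A.1.** *Let $\lambda=0$ and $p=(p^w,p^x)=p_{\sigma,0}(z)$. Set $p^x_0=0$, $\nu=\frac1m(Y-S_{N+1}-\mathrm JS_{N+1}\,p)$ and $\psi_j=P_{N+1,j}^\top\nu$. Then*

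$$
\begin{aligned}
(\mu+\sigma)p^w_j&=B_j^\top\psi_j-\mu w_j, && j\in[N+1],\\
p^x_j&=A_jp^x_{j-1}+B_jp^w_j+\psi_j/\beta-F_j, && j\in[N].
\end{aligned}\tag{A.1}
$$

*Proof.* The direction minimizes $\frac12\|R+Jp\|^2+\frac\sigma2\|p^w\|^2$. Define $\psi_1,\dots,\psi_N$ by the second line, and let $\psi_{N+1}=\nu$. Stationarity in $p^x_j$ reads $\psi_j=A_{j+1}^\top\psi_{j+1}$. Stationarity in $p^w_j$ is the first line. ∎

**Lemma A.2.**

*(i) On $\{\|z\|\le r\}$, the norms of $J$, $\nabla\mathcal L$ and $\nabla^2\mathcal L$ are bounded by a polynomial in $r,\mu,\beta,\|\lambda\|,\|X_0\|,\|Y\|$ that does not depend on the dimensions.*

*(ii) Suppose that at every iterate of Algorithm 1, $c_1I\preceq\mathcal H\preceq c_2I$ and $\|\nabla^2\mathcal L\|\le c_2$ on $[z^l,z^l+p^l]$. Then it stops within $1+c_2^2\|R(z^0)\|^2/(\eta_1\eta_2c_1\varepsilon^2)$ iterations.*

*Proof.* The map $(w,(X_0,x))\mapsto(S_j)_j$ is bilinear with norm at most one. The entrywise map $\phi$ vanishes at zero, and its first two derivatives have norm at most one. The chain rule gives (i).

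For (ii), Taylor's formula shows that every $\tau\le c_1/c_2$ passes the linesearch test, so $\tau_l\ge\eta_1c_1/c_2$. Every iteration after the first has $\langle p,\mathcal Hp\rangle\ge\|\nabla\mathcal L\|^2/c_2\ge\varepsilon^2/c_2$. The total decrease of $\mathcal L$ is at most $\frac12\|R(z^0)\|^2$, and the bound follows. ∎

### Proof of Lemma 4

After shrinking $r$ by a numerical power of $K$, we may assume that $\|S_j(z)-S_j(z^0)\|\le1/(2K)$ for all $j$ whenever $\|z-z^0\|\le r$.

*One step.* All iterates have $\|R\|\le\|R(z^0)\|\lesssim1$. Hence $\|w\|,\|F\|\lesssim1$, and $\|x\|\lesssim1$ because $|\phi|\le1$. By (2), the vectors $p^w$, $\mathrm JF\,p$ and $\mathrm JS_{N+1}\,p$ also have norm $\lesssim1$.

Let $\Delta$ denote the change over a step with stepsize $\tau$. We have $\|\Delta w\|\lesssim|\tau|$, $\|\Delta x\|\lesssim1$ and $\Delta S_j=\tau\,\mathrm JS_j\,p+\Delta W_j\Delta X_{j-1}$. It follows that

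$$
|\Delta f|\lesssim|\tau|,\qquad\|\Delta X_j-\phi'(S_j)\odot\Delta S_j\|\lesssim|\tau|\quad(j\in[N]).\tag{A.2}
$$

In terms of the remainder $Q_j:=\phi(S_j+\Delta S_j)-\phi(S_j)-\phi'(S_j)\odot\Delta S_j$, the second bound says that $\|\Delta F_j+Q_j\|\lesssim|\tau|$.

*Summing the steps.* Let $l$ be the first index with $\|z^l-z^0\|>r$, and let a superscript $i$ refer to the step from $z^i$. Put

$$
h:=\sum_{i<l}\|\Delta z^i\|>r,\qquad t:=\sum_{i<l}|\tau_i|\le h/D.
$$

We may assume $l\le\sqrt D$. Then $h\lesssim\sqrt D$, so $t\lesssim D^{-1/2}$ and in particular $t\lesssim\sqrt t$. For $n\le l$, descent and (A.2) give

$$
\tfrac\beta2\|F(z^n)\|^2\le f(z^0)-f(z^n)\lesssim t.
$$

Since $F(z^0)=0$, this implies

$$
\Big\|\sum_{i<n}Q^i_j\Big\|\lesssim\sqrt t\qquad(n\le l,\ j\in[N]).\tag{A.3}
$$

*The last step is short.* Consider step $l-1$. It has $\|\Delta S_1\|=\|\Delta W_1X_0\|\lesssim t$, and $\|Q_j\|\lesssim\sqrt t$ by (A.3). Suppose that $\|\Delta S_j\|\le1/(2K)$ for some $j<N$. Taylor's formula and (R2) give $|Q_j|\ge|\Delta S_j|^2/(2K)$ entrywise, so $\|\Delta S_j\|\lesssim t^{1/4}$. By (A.2), $\|\Delta X_j\|\lesssim t^{1/4}$, and therefore

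$$
\|\Delta S_{j+1}\|\le K^{C_0}D^{-1/8}.
$$

The numerical constant $C_0$ does not depend on $j$, and we choose it so that the bound also covers $\Delta S_1$. If $K^{C_0}D^{-1/8}>1/(2K)$, then $D\lesssim1$ and the lemma follows from $l\ge1$. Otherwise, induction gives $\|\Delta S_j\|\le1/(2K)$ for all $j\in[N]$.

*Conclusion.* Each entry of $S_j(z^i)$, for $i\le l$ and $j\in[N]$, thus lies within $1/K$ of its initial value. On that interval $\phi''$ has constant sign, so entrywise

$$
\Big|\sum_{i<l}Q^i_j\Big|\ge\frac1{2K}\sum_{i<l}|\Delta S^i_j|^2 .
$$

Summing over entries and layers, and using (A.3) and then (A.2), we obtain $\sum_{i<l}\|\Delta z^i\|^2\lesssim\sqrt t+t^2\lesssim\sqrt t$. By Cauchy–Schwarz, $h^2\lesssim l\sqrt t\le l\sqrt{h/D}$. Hence $l\gtrsim h^{3/2}\sqrt D\ge r^{3/2}\sqrt D$. ∎

### Proof of Lemma 5

The bound on $\|z^0\|$ follows from $\mathbb E\|w\|^2=g^2(Nd+q)$ and $|\phi|\le1$. Since $m$ is fixed, it suffices to treat one sample. Thus $x_j,S_j\in\mathbb R^d$ and $A_j=\mathcal D_jW_j$, where $\mathcal D_j=\operatorname{diag}\phi'(S_j)$.

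Let $\mathcal F_j$ be generated by $W_1,\dots,W_j$. Given $\mathcal F_{j-1}$, the entries of $S_j$ are independent $\mathcal N(0,a_j)$ variables, where $a_1=g^2\|x_0\|^2/d_0>0$ and $a_{j+1}=g^2\|x_j\|^2/d\le g^2$.

*Variances.* Fix $\eta>0$. Since $d/\log N\to\infty$, Hoeffding's inequality gives, w.h.p. for all $j\in[N]$,

$$
|a_{j+1}-V(a_j)|\le\eta,\qquad\big|\tfrac{g^2}d\operatorname{tr}\mathcal D_j^2-\chi(a_j)\big|\le\eta .\tag{A.4}
$$

A compact interval $\mathcal I\subset(0,\infty)$ centered at $a_*$ is mapped by $V$ into its interior, and the orbit of $a_1$ enters that interior in finitely many steps. For small $\eta$, (A.4) therefore implies that $a_j\in\mathcal I$ for all but a bounded number of $j$. It also implies $a_j\ge\underline a$ for all $j$, with a constant $\underline a>0$. The function $\chi$ is continuous and positive, so for small $\mathcal I$ and $\eta$ and large $N$,

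$$
\prod_{i=j+1}^n\chi(a_i)\le K\rho^{2(n-j)}\quad(j\le n\le N),\qquad\prod_{i=2}^N(\chi(a_i)-3\eta)\ge\rho^{2N}/K,\tag{A.5}
$$

with all factors positive.

*Property (R2).* Given $\mathcal F_{j-1}$ with $a_j\ge\underline a$, an entry of $S_j$ has modulus outside $[K^{-1/2},\frac18\log K]$ with probability $O(K^{-1/2})$. W.h.p. there is no such entry. Within $1/K$ of this range, $|\phi''(s)|=2|\tanh s|/\cosh^2s$ is at least a constant times $K^{-3/4}$. This exceeds $1/K$ for large $N$.

*Upper bound in (3).* Let $j\ge2$, and let $y$ be $\mathcal F_{j-1}$-measurable, at angle $\vartheta$ to $x_{j-1}$. Then

$$
\mathbb E\big[\|A_jy\|^2\mid\mathcal F_{j-1}\big]=g^2\|y\|^2\,\mathbb E_\zeta\big[\phi'(\sqrt{a_j}\zeta)^2(\zeta^2\cos^2\vartheta+\sin^2\vartheta)\big]\le\chi(a_j)\|y\|^2 .
$$

The inequality holds because $\phi'(\sqrt{a_j}\zeta)^2$ decreases in $|\zeta|$, and so is negatively correlated with $\zeta^2$. Hence $\|P_{n,j}\|_F^2/\prod_{i=j+1}^n\chi(a_i)$ has expectation at most $d$. By Markov's inequality, w.h.p. it is at most $dN^3$ for all $j\le n\le N$. Now use (A.5) and $dN^3\le K$.

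*Lower bounds in (3).* Let $\Pi_j$ be the orthogonal projection onto $x_j^\perp$. Let $j\ge2$, and let $\mathcal E$ be an $\mathcal F_{j-1}$-measurable subspace of dimension at most $k+1$. We claim that, except with probability exponentially small in $d$,

$$
\|\Pi_jA_jy\|^2\ge(\chi(a_j)-3\eta)\|\Pi_{j-1}y\|^2\qquad\text{for all }y\in\mathcal E.\tag{A.6}
$$

Let $\tilde\Pi$ project onto $\{x_j,\mathcal D_jS_j\}^\perp$. Since $A_jx_{j-1}=\mathcal D_jS_j$, we have

$$
\|\Pi_jA_jy\|\ge\|\tilde\Pi\mathcal D_jW_j\Pi_{j-1}y\|.
$$

If the columns of $O$ are an orthonormal basis of $\Pi_{j-1}\mathcal E$, then $W_jO=(g/\sqrt d)G$, where $G$ is standard Gaussian given $\mathcal F_{j-1}$ and $S_j$. The matrix $T=\mathcal D_j\tilde\Pi\mathcal D_j$ depends only on $S_j$, and satisfies $0\preceq T\preceq I$ and $\operatorname{tr}T\ge\operatorname{tr}\mathcal D_j^2-2$. Diagonalize $T$ and apply Bernstein's inequality to each of the at most $(k+1)^2$ entries of $G^\top TG$. This gives $\frac{g^2}d\|G^\top TG-(\operatorname{tr}T)I\|\le\eta$ with the stated probability. Together with (A.4), it proves (A.6).

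Choose an $\mathcal F_1$-measurable $k$-dimensional subspace $\mathcal E_1\subset x_1^\perp$. Note that $v=v_N$, where $v_1=\mathcal D_1S_1$ and $v_j=A_j(v_{j-1}+x_{j-1})$. Apply (A.6) for $j=2,\dots,N$ to the span of $P_{j-1,1}\mathcal E_1$ and $v_{j-1}+x_{j-1}$. By (A.5), w.h.p.

$$
\|P_{N,1}y\|^2\ge K^{-1}\rho^{2N}\|y\|^2\quad(y\in\mathcal E_1),\qquad\|v\|^2\ge K^{-1}\rho^{2N}\|\Pi_1v_1\|^2 .
$$

The functions $s\phi'(s)$ and $\phi(s)$ are linearly independent. By the law of large numbers, $\|\Pi_1v_1\|^2/d$ thus tends in probability to a positive constant. This completes (3). ∎

### Proof of Lemma 6

Set $\theta=(\mu+\sigma)/\beta\in[K^{-2},2K^2]$ and

$$
\hat v=\rho^{-N}v,\qquad\hat M=\rho^{-2N}(\Theta+\theta\Sigma),\qquad U(z,\theta)=\big[\,\hat v\ \ \ \hat MA_{N+1}^\top\big].
$$

Unrolling (A.1) gives

$$
p^x_N=\frac{-\mu v+(\Theta+\theta\Sigma)A_{N+1}^\top\nu}{\mu+\sigma}-\sum_{j=1}^NP_{N,j}F_j .
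$$

Whatever the value of $\nu$, it follows that

$$
\|p\|\ge\frac{\mu\rho^N}{\mu+\sigma}\,s_{\min}(U(z,\theta))-\Big\|\sum_{j=1}^NP_{N,j}F_j\Big\|.\tag{A.7}
$$

*A fixed $\theta$ at $z^0$.* Condition on $W_1,\dots,W_N$ satisfying (3), with $k>2q$ to be chosen below. Then $\hat v$ and $\hat M$ are fixed. Since $|\phi(s)|\le1$ and $|s\phi'(s)|\le1$, they satisfy

$$
1\lesssim\|\hat v\|\lesssim1,\qquad\|\hat M\|\lesssim1,\qquad\hat M\succeq K^{-2}\rho^{-2N}P_{N,1}P_{N,1}^\top .
$$

Let $\omega=K^{-C_1}$, with $C_1$ a large numerical constant. Call $W_{N+1}$ *bad* if $\|W_{N+1}\|\le K$ and $s_{\min}(U(z^0,\theta))\le\omega$. We bound the probability of this event by comparing two independent copies $W,W'$ of $W_{N+1}$. Let $A=I_m\otimes W$ and $A'=I_m\otimes W'$, and stack $W,W'$ into $\tilde W\in\mathbb R^{2q\times d}$.

Let $O_\ell$ contain the $k$ leading left singular vectors of $P^{(\ell)}_{N,1}$. Then $\tilde WO_\ell$ is $g/\sqrt d\ge1/K$ times a standard Gaussian $2q\times k$ matrix $G$. The value $s_{2q}(G)$ is at least $(2q)^{-1/2}$ times the smallest distance from a row to the span of the other rows. Each such distance is the norm of a standard Gaussian vector in $\mathbb R^{k-2q+1}$. Hence the event

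$$
s_{2q}(\tilde WO_\ell)\ge K^{-2}\quad\text{for all }\ell\in[m]\tag{A.8}
$$

fails with probability $O(K^{-(k-2q)})$.

Suppose that (A.8) holds and that both $W$ and $W'$ are bad. For any $\nu,\nu'$, the vector $y=A^\top\nu+A'^\top\nu'$ satisfies $\langle y,\hat My\rangle\ge K^{-8}\|(\nu,\nu')\|^2$ and $\|y\|\lesssim\|(\nu,\nu')\|$. Therefore

$$
\|(\nu,\nu')\|\lesssim\|\hat M(A^\top\nu+A'^\top\nu')\|.\tag{A.9}
$$

Badness provides unit vectors $(u,\nu)$ and $(u',\nu')$, with $u,u'\in\mathbb R$, such that

$$
\|u\hat v+\hat MA^\top\nu\|\le\omega,\qquad\|u'\hat v+\hat MA'^\top\nu'\|\le\omega .
$$

Applying (A.9) to $(\nu,0)$ gives $\|\nu\|\lesssim\omega+|u|$. Thus $|u|\gtrsim1$ if $C_1$ is large, and likewise $|u'|\gtrsim1$. Eliminating $\hat v$ gives $\|\hat M(u'A^\top\nu-uA'^\top\nu')\|\le2\omega$, so $\|\nu\|\lesssim\omega$ by (A.9). But then $1\lesssim\|u\hat v\|\lesssim\omega$, which is false for large $C_1$.

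None of the exponents in this argument depends on $k$. With $C_1$ so fixed, two independent copies can both be bad only if (A.8) fails. The probability that $W_{N+1}$ is bad is therefore $O(K^{-(k-2q)/2})$.

*All $\theta$.* If $\|W_{N+1}\|\le K$, then $U(z^0,\cdot)$ has Lipschitz constant $\lesssim1$. A fixed grid of at most $K^{C_2}$ values of $\theta$ thus approximates every $U(z^0,\theta)$ within $\omega/2$, where the integer $C_2$ does not depend on $k$. Take $k=2q+2C_2+2$. A union bound and Lemma 5 show that w.h.p. $s_{\min}(U(z^0,\theta))\ge\omega/2$ for all $\theta\in[K^{-2},2K^2]$.

*Nearby points.* Let $\|z-z^0\|\le r\le1$. Each of $A_j,B_j,w_j,F_j$ differs from its value at $z^0$ by at most some $r'\lesssim r$. Expand $P_{n,j}(z)$ in the differences $A_i(z)-A_i(z^0)$. At most $N^s$ terms contain exactly $s$ differences, and by (3) each has norm at most $K^{s+1}r'^s\rho^{n-j}$. If $NKr'\le1/2$, summation gives

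$$
\|P_{n,j}(z)-P_{n,j}(z^0)\|\le2NK^2r'\rho^{n-j}.
$$

Consequently $\|U(z,\theta)-U(z^0,\theta)\|\lesssim r$. Since $F(z^0)=0$, the last norm in (A.7) is $\lesssim r\rho^N$. Taking $r=K^{-C}$ with $C$ large in (A.7) proves the lemma. ∎

### Proof of Theorem 1

Let $K=e^{bN}$ with $b>0$ small, so that $N^c\le K$ for large $N$. By Lemma 5, w.h.p. the subproblem is $K$-regular for all admissible $\mu,\beta$. By Lemma 6, Lemma 4 applies with $r=K^{-C}\le e^{-bN}$ and $D=K^{-C}\rho^N\ge1$. Leaving the ball of radius $r$ thus takes at least $K^{-C'}\rho^{N/2}$ iterations, for a numerical constant $C'$. This exceeds $\rho^{(1/2-\delta)N}$ once $C'b<\delta\log\rho$.

It remains to bound the gradient. We have

$$
\nabla_{W_1}\mathcal L=\mu W_1-\beta(\phi'(S_1)\odot F_1)X_0^\top .
$$

In the ball, $F_1$ and the change in $W_1$ are exponentially small. Since $d\to\infty$, w.h.p. some initial entry of $W_1$ exceeds $2$. Hence $\|\nabla\mathcal L\|_\infty>\mu$ throughout the ball. ∎

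### Proof of Theorem 2

We show that two iterations reach a sublevel set on which GN is uniformly well conditioned. Call a quantity *negligible* if w.h.p. it is exponentially small in $N$, and write $\bar z=z+p_{0,0}(z)$. By (2), the unit step is accepted whenever $\mathcal L(\bar z)\le(1-\eta_2)\mathcal L(z)$.

*First iteration.* Use $|\phi(s)|\le|s|$ and $|\phi'|\le1$, and condition layer by layer. For $1\le j\le n\le N$, this gives

$$
\begin{aligned}
\mathbb E\|x_n\|^2&=O(dg^{2n}), & \mathbb E\|P_{n,j}B_jw_j\|^2&=O(dg^{2n}),\\
\mathbb E\|P_{n,j}\|_F^2&=O(dg^{2(n-j)}), & \mathbb E\|P_{N+1,j}\|_F^2&=O(g^{2(N-j)}).
\end{aligned}
$$

The trial direction with $p^w=-w$ and $\mathrm JF\,p=0$ has $\|R+Jp\|=\|Y+A_{N+1}v\|/\sqrt m$, and $A_{N+1}v$ is negligible. The GN direction does at least as well, so w.h.p. $\|\nu\|=O(1)$ in Lemma A.1.

By (A.1), $\mu\|\bar w_j\|\le\|x_{j-1}\|\,\|P_{N+1,j}\|\,\|\nu\|$ for $j\in[N+1]$. The product of the first two factors has expectation $O(\sqrt d\,g^N)$ by Cauchy–Schwarz, so $\bar w$ is negligible. Moreover,

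$$
\bar x_n=x_n+\sum_{j\le n}P_{n,j}\big(B_j\bar w_j-B_jw_j+P_{N+1,j}^\top\nu/\beta\big).
$$

The terms with $\bar w_j$ are negligible. The three sums

$$
\sum_n\|x_n\|,\qquad\sum_n\sum_{j\le n}\|P_{n,j}B_jw_j\|,\qquad\sum_n\sum_{j\le n}\|P_{n,j}\|\,\|P_{N+1,j}\|
$$

have expectation $O(\sqrt d)$. Thus $\mathcal L(\bar z)/d$ is bounded in probability, whereas $\mathcal L(z^0)\ge\mu g^2Nd/4$ w.h.p. The unit step is accepted w.h.p.

*Second iteration.* At $z^1$ the weights are negligible and the states are polynomially bounded. Hence all $A_j$ and $S_j$ are negligible. The trial direction $(0,-x)$ shows that the GN direction has $\|R+Jp\|^2\le\|Y\|^2/m+o(1)$. In particular $\mu\|\bar w\|^2\le\|Y\|^2/m+o(1)$ and $\|\nu\|=O(1)$.

For $j\le N$, the vector $\psi_j$ contains the factor $A_{N+1}^\top$, so $\psi_j$ and $p^w_j$ are negligible. By (A.1), with $\bar x_0=x_0$,

$$
\bar x_j=\phi(S_j)+A_j(\bar x_{j-1}-x_{j-1})+B_jp^w_j+\psi_j/\beta ,
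$$

so $\bar x$ is negligible as well. Therefore $\mathcal L(\bar z)\le\|Y\|^2/m+1$ w.h.p. Either the unit step is accepted, or $\mathcal L(z^1)<\mathcal L(\bar z)/(1-\eta_2)$. In both cases

$$
\mathcal L(z^2)\le E:=(\|Y\|^2/m+1)/(1-\eta_2).
$$

*Remaining iterations.* On $\{\mathcal L\le E\}$ we have $\|w\|^2\le2E/\mu$ and $\|F\|^2\le2E/\beta$. Let $T\in\mathbb R^{N\times N}$ have entries $T_{j,j-1}=\|w_j\|$ and be zero elsewhere. The inequality of arithmetic and geometric means gives $\|T^n\|\le(2E/(\mu n))^{n/2}$. Hence the entrywise nonnegative matrix $(I-T)^{-1}=\sum_{n\ge0}T^n$ is bounded independently of $N$ and $d$. Apply it to the recursions

$$
\begin{aligned}
\|x_j\|&\le\|w_j\|\,\|x_{j-1}\|+\|F_j\|,\\
\|p^x_j\|&\le\|w_j\|\,\|p^x_{j-1}\|+\|x_{j-1}\|\,\|p^w_j\|+\|\mathrm JF_j\,p\|,
\end{aligned}
$$

the second of which holds for every vector $p$. The first gives $\|x\|=O(1)$, and the second then gives $\|p\|=O(\|Jp\|)$. Thus $J^\top J\succeq c_1I$ on this sublevel set, with $c_1>0$ independent of $N$ and $d$. The GN directions are bounded by (2), and Lemma A.2 finishes the proof. ∎

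### Proof of Theorem 7

Let $f_0=f(z^0)$. The multiplier estimate follows [4, 7]. During outer iteration $k$, descent gives $\frac12\|R\|^2\le f_0+\|\lambda^k\|^2/(2\beta_k)$. At its end, $\|\lambda^{k+1}\|^2/\beta_k\le\|R\|^2$. Since the penalties do not decrease, induction yields

$$
\|R\|^2\le2(k+1)f_0,\qquad\frac{\|\lambda^k\|^2}{\beta_k}\le2kf_0,\qquad\|F(z^{k+1})\|^2\le\frac{8(k+1)f_0}{\beta_k}.\tag{A.10}
$$

If iteration $k$ is not the last, then $\beta_k<8(k+1)f_0/\varepsilon^2$. If also $k\ge1$ and $\beta_k>\beta_{k-1}$, then $\beta_k\ge\beta_0k^\alpha$, which forces

$$
k<k_0:=1+\Big\lceil\big(16f_0/(\beta_0\varepsilon^2)\big)^{1/(\alpha-1)}\Big\rceil .
$$

Every nonfinal iteration $k\ge k_0$ therefore has $\varepsilon<\|F(z^k)\|_\infty\le\gamma\|F(z^{k-1})\|_\infty$. Since $\|F(z^{k_0})\|^2\le8k_0f_0/\beta_0$, there are only logarithmically many of these. The number of outer iterations is thus polynomially bounded. So are all the penalties, including the last one by the update rule, and all the multipliers by (A.10).

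At every inner iterate,

$$
\|w\|\le\|R\|/\sqrt\mu,\qquad\|x\|\le\sqrt{Nmd}+\|R\|/\sqrt{\beta_k}+\|\lambda^k\|/\beta_k ,
$$

and these bounds are polynomial. With $\kappa=\mu$ we have $\mathcal H\succeq\mu I$, so $\|p\|\le\|\nabla\mathcal L\|/\mu$ is polynomially bounded by Lemma A.2(i). Lemma A.2(ii) then applies to each subproblem with $c_1=\mu$ and a polynomial $c_2$. For $\mathcal H=I$, the same argument applies with $c_1=1$. ∎
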